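\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.4cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\pe}{p_{\mathrm e}}
\newcommand{\Ks}{K_{\mathrm{stab}}}
\newcommand{\heading}[1]{\par\bigskip\noindent\textbf{\textsf{#1}}\par\nopagebreak\smallskip\noindent\ignorespaces}

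\title{\sffamily Absolute Stability with Time-Invariant Nonlinearities:\\
A Converse Theorem for Three or More Effective Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\heading{Abstract}
This article characterizes absolute stability of continuous-time Lur'e systems with respect to \emph{time-invariant} nonlinearities, provided that the input of the linear part reaches at least three independent outputs. The only constraint on the nonlinearity is a quadratic sector of finite width, reduced by a class-$\cK$ offset, whose interior contains a stabilizing linear gain. We prove an alternative. Either some norm is nonincreasing along all trajectories in the sector, and asymptotic stability is uniform even for time-varying nonlinearities, or some smooth time-invariant nonlinearity creates an exponentially stable limit cycle. For such plants, the real stability radii for time-invariant nonlinear and for time-varying linear perturbations therefore coincide. If the first case occurs and the sector condition is only known on a ball, the exact robust domain of attraction is a sublevel set of a convex, possibly semidefinite function. The number three is sharp: we construct a fourth-order plant with two outputs that is exponentially stable for all continuous time-invariant nonlinearities in a sector, although a time-varying gain from that sector destabilizes it.

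\medskip
\noindent\textbf{\textsf{Keywords:}} \emph{absolute stability, converse Lyapunov theorem, sector constraints, stability radius, limit cycles, domain of attraction}

\section{Introduction}

The aim of this article is to determine when the Lyapunov-based approach to absolute stability is necessary as well as sufficient. Our starting point is the framework of Scholl \cite{Scholl}. It combines a nonscalar sector $w(\zeta,\alpha)\geq0$ with a Lyapunov-like function $V$, not necessarily quadratic or definite, whose derivative is at most $-w$. Attractivity follows for nonlinearities that satisfy the sector condition with a class-$\cK$ offset, and sublevel sets of $V$ give regional statements. (For class-$\cK$ margins in the circle criterion, see also \cite{GL20}.) The framework treats time-invariant and time-varying nonlinearities alike. For the classical problem, in which the nonlinearity is time invariant, this looks wasteful. Indeed, Popov's criterion \cite{Popov} owes its strength in the scalar case to time invariance.

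Exact characterizations are known for larger perturbation classes. The circle criterion is necessary for complex gains \cite{HP05} and for suitable classes of dynamic operators \cite{HP92,GL22}. For real time-varying nonlinearities, absolute stability is equivalent to the existence of a convex common Lyapunov function \cite{MP}, and extremal norms describe the boundary case \cite{Barabanov,Wirth}. Real time-invariant nonlinearities, which are among the classes considered by Hinrichsen and Pritchard \cite{HP92,HP05}, are less well understood; see \cite{Liberzon} for the history. Neither the Popov criterion \cite{Pyatnitskii} nor the discrete-time O'Shea--Zames--Falb test \cite{Kharitenko} is necessary. The closest positive result is due to Kharitenko and Scherer \cite{KS}: the latter test becomes exact when the plant is replaced by sufficiently many copies of itself, coupled by a multivariable slope-restricted nonlinearity. There, as in \cite{SC}, a destabilizing nonlinearity is obtained by interpolating a periodic signal.

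We keep the plant fixed and show that time invariance gives no advantage once the input reaches three independent outputs. For sectors of finite width with a stabilizing gain in their interior, attractivity for all smooth time-invariant nonlinearities in the $\cK$-reduced sector then forces the existence of a common Lyapunov function (Thm.~\ref{thm:main}). The mere absence of \emph{stable} limit cycles already suffices. The regional version of the approach is exact as well (Thm.~\ref{thm:regional}). With two outputs the converse theorem is false (Thm.~\ref{thm:two}), owing to an obstruction to self-crossings of the output curve. To our knowledge, both the converse theorem and this obstruction are new.

Secs.~\ref{sec:problem} and~\ref{sec:sector} fix the setting, and Sec.~\ref{sec:idea} outlines the argument. Sec.~\ref{sec:main} contains the global and regional theorems. The limit cycle is constructed in Sec.~\ref{sec:cycle}. Sec.~\ref{sec:example} treats the two-output example, and Sec.~\ref{sec:conclusion} concludes. Auxiliary lemmas are proved in the appendix.

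\emph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the supremum norm of a signal, and $e_i$ for the standard basis vectors. Smooth means $C^\infty$. The class $\cK$ consists of the continuous, strictly increasing functions $\kappa\colon[0,\infty)\to[0,\infty)$ with $\kappa(0)=0$. The upper right Dini derivative of $V$ along solutions is $D^+V$. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem description}\label{sec:problem}

Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, and consider
\begin{equation}\label{eq:lure}
\dot x=Ax-Ba(t,\zeta),\qquad \zeta=Cx .
\end{equation}
Unless stated otherwise, the perturbation $a$ is continuous, locally Lipschitz in $\zeta$, and satisfies $a(t,0)=0$. In the time-invariant case we write $a(t,\zeta)=\tilde a(\zeta)$. The zero equilibrium is \emph{globally attractive} if all solutions converge to it.

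\begin{definition}[Stable limit cycle]
For smooth $\tilde a$, a \emph{stable limit cycle} of \eqref{eq:lure} is a nonconstant periodic solution with $n-1$ Floquet multipliers in the open unit disc.
\end{definition}

Such an orbit attracts an open set of initial states exponentially \cite[Ch.~IX]{Hartman}, and it persists under $C^1$-small changes of $\tilde a$.

\heading{The effective number of outputs}
Neither controllability nor observability is assumed. Let $\cR$ be the reachable subspace of $(A,B)$ and $\cU$ the unobservable subspace of $(A,C)$. The relevant quantity is
\begin{equation}
\pe:=\dim C\cR=\operatorname{rank}\begin{bmatrix}CB&CAB&\cdots&CA^{n-1}B\end{bmatrix}.
\end{equation}
For controllable $(A,B)$, it equals $\operatorname{rank}C$. The condition $\pe\geq3$ allows a single input. It also covers unstructured perturbations, $B=C=I_n$, whenever $n\geq3$.

A \emph{trajectory} is a pair $(x,\alpha)$, with $\alpha$ measurable and locally bounded, such that
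\[
\dot x=Ax-B\alpha .
\]
Its output is $\zeta=Cx$. We speak of \emph{free motion} where $\alpha=0$. The following standard fact will be called \emph{steering}: on any time interval, each $h\in\cR$ is reached from $0$ by a smooth input that vanishes near both ends and depends linearly on $h$.

\section{Sector description}\label{sec:sector}

As in \cite{Scholl}, the sector is the set where
\[
w(\zeta,\alpha)=\zeta^\top\Pi_{\zeta\zeta}\zeta+2\zeta^\top\Pi_{\zeta\alpha}\alpha+\alpha^\top\Pi_{\alpha\alpha}\alpha
\]
is nonnegative, with symmetric $\Pi_{\zeta\zeta}$ and $\Pi_{\alpha\alpha}$. A \emph{$\cK$-reduced sector} is given by
\begin{equation}\label{eq:reduced}
w(\zeta,\alpha)\geq\kappa(|\zeta|),\qquad\kappa\in\cK .
\end{equation}
We say that $a$ has \emph{offset} $\kappa$ if \eqref{eq:reduced} holds with $\alpha=a(t,\zeta)$ for all $t$ and $\zeta$. The offset is \emph{quadratic} if $\kappa(s)=\varepsilon s^2$ with $\varepsilon>0$.

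\begin{assumption}[Finite width and a stabilizing gain]\label{asm}
We have $\Pi_{\alpha\alpha}\prec0$. Moreover, there is $\Ks\in\R^{m\times p}$ such that $w(\zeta,\Ks\zeta)>0$ for $\zeta\neq0$ and $A-B\Ks C$ is Hurwitz.
\end{assumption}

These are Assumptions 6.2 and 5.1 of \cite{Scholl}. The first condition holds for linear norm bounds, for strict output passivity, and for general sectors $[K_1,K_2]$.

\heading{Normalization}
Replacing $\alpha$ by $\alpha-\Ks\zeta$ and $A$ by $A-B\Ks C$ leaves $\cR$, $\cU$, $\pe$ and $\Pi_{\alpha\alpha}$ unchanged. In all proofs and auxiliary results we therefore assume
\begin{equation}\label{eq:normal}
\Ks=0,\qquad A\text{ Hurwitz},\qquad\Pi_{\zeta\zeta}\succ0,\qquad\Pi_{\alpha\alpha}\prec0 .
\end{equation}
Completing the square gives $w(\zeta,\alpha)=|S\zeta|^2-|R(\alpha-K_c\zeta)|^2$ with some matrix $K_c$ and invertible matrices $R,S$. The linear gains in the sector form the set
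\[
\cG=\{K_c+R^{-1}\Delta S:\ \|\Delta\|\leq1\}.
\]
It is compact and convex, and $0$ is an interior point. Since $w$ is concave in $\alpha$, we have $w(\zeta,K\zeta)>0$ whenever $\zeta\neq0$ and $K\in\theta\cG$ with $0<\theta<1$.

\heading{Trajectories in the sector}
A \emph{sector trajectory} is a trajectory with $w(\zeta,\alpha)\geq0$ almost everywhere. Equivalently, $\alpha=K(t)\zeta$ for a measurable $\cG$-valued gain $K$: take $\Delta=R(\alpha-K_c\zeta)(S\zeta)^\top/|S\zeta|^2$ where $\zeta\ne0$, and $\Delta=0$ elsewhere. Let $\Phi_K(t,s)$ be the transition matrix of $A-BK(t)C$. We say that \emph{the transition matrices are bounded} if $\|\Phi_K(t,0)\|$ is bounded over all such $K$ and all $t\geq0$. In that case,
\begin{equation}\label{eq:N}
N(x)=\sup_{K,\ t\geq0}|\Phi_K(t,0)x|
\end{equation}
is a norm that is nonincreasing along sector trajectories.

An \emph{interior trajectory} is a smooth trajectory with $w(\zeta,\alpha)>0$ at all times. Its output never vanishes.

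\section{The underlying idea}\label{sec:idea}

The defining inequality of \cite{Scholl} for a Lyapunov-like function is
\begin{equation}\label{eq:defining}
D^+V(x)\leq-w(Cx,a(t,Cx)).
\end{equation}
For a converse theorem, we have to turn an instability caused by a time-varying gain into one caused by a function of $\zeta$ alone.

\heading{The output as a clock}
If the transition matrices are unbounded, growth under a suitable gain can be balanced against decay under free motion. This gives a periodic interior trajectory. With three effective outputs, a small change of the input removes all self-intersections of the output curve. The output then determines the phase, so the input is a function of the output.

\heading{Making the orbit attractive}
The sector restricts the values of $\tilde a$, but it does not restrict the derivative of $\tilde a$ across the output curve. This derivative acts as a freely selectable periodic output feedback in the variational equation. We use it, together with small changes of the orbit, to map the most expanded direction to the most contracted one. Doing so repeatedly converts contraction of volume into contraction of all transverse directions. This exchange of directions comes from the theory of linear cocycles \cite{BV,BM}.

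\section{Main result}\label{sec:main}

\heading{The converse theorem}
\begin{theorem}[Global characterization]\label{thm:main}
Let Assumption~\ref{asm} hold and let $\pe\geq3$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every smooth time-invariant $\tilde a$ with a class-$\cK$ offset, the zero equilibrium of \eqref{eq:lure} is globally attractive.
\item System \eqref{eq:lure} has no stable limit cycle for any smooth time-invariant $\tilde a$ that has a quadratic offset and equals $\Ks\zeta$ outside a compact subset of $\R^p\setminus\{0\}$.
\item Some norm $N$ on $\R^n$ is nonincreasing along all sector trajectories.
\item For each $\kappa\in\cK$, the trajectories that satisfy \eqref{eq:reduced} almost everywhere obey $|x(t)|\leq c|x(0)|$ for $t\ge0$, with a common constant $c$, and converge to zero uniformly for $x(0)$ in bounded sets. In particular, the zero equilibrium is globally uniformly asymptotically stable for every time-varying $a$ with offset $\kappa$.
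\item For each sufficiently small $\varepsilon>0$, the square $V$ of some seminorm satisfies \eqref{eq:defining} simultaneously for all $a$ with offset $\varepsilon s^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. We prove the remaining ones with the help of Sec.~\ref{sec:cycle} and the appendix.
\begin{enumerate}
\item \emph{(ii)$\Rightarrow$(iii).} Suppose that (iii) fails. By \eqref{eq:N}, the transition matrices are unbounded. By Lemma~\ref{lem:kalman}, so are those of the minimal part of $(A,B,C)$, whose output matrix has rank $\pe$. For the minimal part, Lemma~\ref{lem:closing} provides a periodic interior trajectory, and Prop.~\ref{prop:cycle} provides a nonlinearity of the kind described in (ii) with a stable limit cycle. Lemma~\ref{lem:kalman} lifts this cycle to the full system.

\item \emph{(iii)$\Rightarrow$(iv).} The bound follows from the equivalence of norms. Choose $L>0$ with $N(e^{AL}x)<N(x)$ for all $x\neq0$. If uniform convergence fails, there are $b,\delta>0$ and trajectories $(x_k,\alpha_k)$ that satisfy \eqref{eq:reduced} and $\delta\leq N(x_k(t))\leq b$ on $[0,2kL]$. On some subinterval of $[kL,2kL]$ of length $L$, the value $N(x_k)$ drops by at most $b/k$. Shift this subinterval to $[0,L]$.

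Along a subsequence, $x_k\to x$ uniformly and $\alpha_k\to\alpha$ weakly in $L^2$. The limit is a trajectory, and it satisfies \eqref{eq:reduced} because $w$ is concave in $\alpha$. The value $N(x(t))$ is a positive constant. Moreover, $x(t)\in\cR$, since the state modulo $\cR$ decays exponentially regardless of the input.

If $\zeta\equiv0$, then $\alpha=0$, which contradicts the choice of $L$. Hence $w(\zeta,\alpha)$ has a positive lower bound on some interval $[t_1,t_2]$. By steering, for small $\eta>0$ a sector trajectory leads from $x(t_1)$ to $(1+\eta)x(t_2)$. This contradicts (iii).

\item \emph{(iv)$\Rightarrow$(v).} For $\varepsilon<\lambda_{\min}(\Pi_{\zeta\zeta})$, the form $w-\varepsilon|\zeta|^2$ again satisfies \eqref{eq:normal}. Let $\cG_\varepsilon$ be its set of gains. By (iv) and linearity, $\Phi_K(t,0)$ decays exponentially, uniformly over $\cG_\varepsilon$-valued $K$. Thus
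\[
V(x)=\|S\|^2\sup_{K(\cdot)\in\cG_\varepsilon}\int_0^\infty|C\Phi_K(t,0)x|^2\,dt
\]
is finite and is the square of a seminorm. Concatenation of gains shows that
\[
V(x(t+h))-V(x(t))\leq-\|S\|^2\int_t^{t+h}|\zeta|^2\,ds
\]
along all solutions in question. Since $w\leq\|S\|^2|\zeta|^2$, inequality \eqref{eq:defining} follows.

\item \emph{(v)$\Rightarrow$(ii).} For a nonlinearity as in (ii), statement (v) gives $D^+V\leq-\varepsilon|\zeta|^2$ with some $\varepsilon>0$. Along a periodic solution, this forces $\zeta\equiv0$. Then $\alpha\equiv0$, and hence $x\equiv0$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Relation to Popov-type criteria]
Under the hypotheses of Thm.~\ref{thm:main}, no criterion can use time invariance or smoothness alone to certify a $\cK$-reduced sector that is inadmissible for time-varying nonlinearities. Further knowledge, such as a gradient structure, a diagonal structure or a slope bound, is indispensable. The theorem makes no statement about those smaller classes. Nor does it assert that $V$ can be chosen quadratic.
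\end{remark}

\heading{Stability radii}
Let $A$ be Hurwitz. Define $r_{\mathrm n}$ as the infimum of those $\gamma$ for which some smooth $\tilde a$ with $|\tilde a(\zeta)|\leq\gamma|\zeta|$ destroys global attractivity. Define $r_{\mathrm t}$ in the same way for real linear perturbations $K(t)\zeta$ with $K$ measurable and $\|K(t)\|\leq\gamma$; cf.\ \cite{HP92,HP05}.

\begin{corollary}[Equality of the real radii]
If $A$ is Hurwitz and $\pe\geq3$, then $r_{\mathrm n}=r_{\mathrm t}$. For $w=\gamma^2|\zeta|^2-|\alpha|^2$ with $\gamma>0$, statements (i)--(v) hold if and only if $\gamma\leq r_{\mathrm t}$.
\end{corollary}

\begin{proof}
Every solution of the nonlinear system is a sector trajectory, so $r_{\mathrm t}\leq r_{\mathrm n}$. If $\gamma>r_{\mathrm t}$, a trajectory that does not converge to zero exists for some gain bound $\gamma'<\gamma$. It violates (iv) with $\kappa(s)=(\gamma^2-\gamma'^2)s^2$. Hence (ii) fails and $r_{\mathrm n}\leq\gamma$. Conversely, if (ii) fails, then $r_{\mathrm t}^2\leq\gamma^2-\varepsilon$ for some $\varepsilon>0$.
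\end{proof}

\heading{The exact robust domain of attraction}
Now suppose that the sector condition is only known on $Z=\{\zeta:|\zeta|_Z\leq\beta\}$, where $|\cdot|_Z$ is any norm on $\R^p$ and $\beta>0$. Define
\begin{equation}\label{eq:Vstar}
V_*(x_0)=\sup\bigl\{|Cx(t)|_Z^2:\ t\geq0,\ (x,\alpha)\text{ a sector trajectory with }x(0)=x_0\bigr\}.
\end{equation}
Under (iii), this is the square of a seminorm. It vanishes exactly on $\cU$ and is nonincreasing along sector trajectories. Its sublevel sets are the usual maximal invariant sets of a linear differential inclusion with an output constraint \cite{BlM}. The point of the next theorem is part (b): nothing outside this set can be guaranteed, even for time-invariant nonlinearities.

\begin{theorem}[Regional characterization]\label{thm:regional}
Let Assumption~\ref{asm} hold, let $\pe\geq3$, and suppose that the equivalent statements of Thm.~\ref{thm:main} hold.
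\begin{enumerate}[label=(\alph*)]
\item If $V_*(x_0)\leq\beta^2$, the solution of \eqref{eq:lure} from $x_0$ converges to zero for every $a$ that has a class-$\cK$ offset on $Z$.
\item If $V_*(x_0)>\beta^2$, the solution from $x_0$ is unbounded for some smooth time-invariant $\tilde a$ that has a quadratic offset on $Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\hat a(t,\zeta)=\mu\,a(t,\zeta/\mu)$ with $\mu=\max\{1,|\zeta|_Z/\beta\}$. This perturbation lies in the sector globally, so the output of its solution from $x_0$ stays in $Z$. There $\hat a=a$. The solution is thus also the solution for $a$, and (iv) applies.

(b) We construct an escaping trajectory and then realize it.
\begin{enumerate}
\item We have $x_0\notin\cU$, and the output of some sector trajectory from $x_0$ lies outside $Z$ at a time $T_1>0$. By Lemma~\ref{lem:approx}, we may assume that this trajectory is smooth, that $w>0$ on $(0,T_1]$, and that the input vanishes near $0$ and $T_1$.

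\item Choose $l\in\R^p$ with $l^\top\zeta(T_1)>b:=\max_{\zeta\in Z}l^\top\zeta$. After a small change of $l$, we also have $l^\top C\cR\neq\{0\}$. Let $r$ be minimal with $l^\top CA^{r-1}B\neq0$. Then $y=l^\top\zeta$ satisfies
\[
y^{(r)}=l^\top CA^rx-l^\top CA^{r-1}B\alpha .
\]
By solving for $\alpha$, we can continue the trajectory smoothly so that $y$ is any prescribed smooth function that agrees with the free response near $T_1$. Choose $y>b$ on $[T_1,\infty)$ and $y(t)=t$ for large $t$. For all $t>0$, the pair $(\zeta,\alpha)$ then lies in the open set
\[
\cO=\{(\zeta,\alpha):\ w(\zeta,\alpha)>0\ \text{ or }\ \zeta\notin Z\}.
\]

\item Near $t=0$, the output $Ce^{At}x_0$ is analytic and nonconstant. Thus one of its components has nonzero derivative on some interval $(0,t_1]$. Choose $T_2>t_1+1$ such that $y(t)=t$ on $[T_2-1,\infty)$ and $y\leq T_2-1$ on $[0,T_2-1]$. Apply Lemma~\ref{lem:position} with $I=[t_1,T_2]$ and $I'=[0,T_2]$, using a small variation supported in $[t_1/2,T_2+1]$.

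The trajectory remains in $\cO$ for $t>0$. The chosen component keeps a nonzero derivative on $(0,t_1]$. For $t\geq T_2$, we have $\dot y(t)>0$ and $y(t)>y(s)$ for all $s<t$. Therefore $\zeta$ is proper and injective on $[0,\infty)$, and $\dot\zeta\neq0$ for $t>0$.

\item Lemma~\ref{lem:realize}, with $K=\dot\alpha\dot\zeta^\top/|\dot\zeta|^2$ and $K=0$ near $t=0$, gives a smooth $\tilde a$ for which this unbounded trajectory is a solution. It vanishes near zero and satisfies $w(\zeta,\tilde a(\zeta))>0$ on $Z\setminus\{0\}$. By compactness, it has a quadratic offset on $Z$.\qedhere
\end{enumerate}
\end{proof}

\section{Construction of a stable limit cycle}\label{sec:cycle}

\begin{proposition}\label{prop:cycle}
Assume \eqref{eq:normal}, and let $(A,B,C)$ be minimal with $\operatorname{rank}C\geq3$. If a periodic interior trajectory exists, then some smooth $\tilde a$ with a quadratic offset and compact support in $\R^p\setminus\{0\}$ produces a stable limit cycle.
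\end{proposition}

\begin{proof}
By Lemma~\ref{lem:position}, we may assume that $\dot\zeta$ has no zero on the given trajectory. Call it the \emph{base loop}, and let $T_0$ be its period. A \emph{loop} is a periodic interior trajectory, with a specified period $T$, that has $\dot\zeta\neq0$ and agrees with the base loop near $t=0$. Loops can be concatenated. Along a loop, put
\[
f=\dot x,\qquad P=I-\frac{\dot\zeta\dot\zeta^\top}{|\dot\zeta|^2},\qquad K_0=\frac{\dot\alpha\dot\zeta^\top}{|\dot\zeta|^2}.
\]
A \emph{compatible gain} is a piecewise continuous $K\colon[0,T]\to\R^{m\times p}$ with $K\dot\zeta=\dot\alpha$. Equivalently, $K=K_0+LP$ for some piecewise continuous $L$. It need not take values in $\cG$. Since $\dot f=Af-B\dot\alpha$, the function $f$ solves
\begin{equation}\label{eq:variational}
\dot\xi=(A-BK(t)C)\xi .
\end{equation}
Thus $\Phi_K(T,0)$ fixes $f_0=f(0)$, which is the same vector for all loops. It induces an invertible map on $\R^n/\R f_0$, and we identify this space with $f_0^\perp$. The maps obtained from all loops and compatible gains form a semigroup $\cS$. We verify the hypotheses of Lemma~\ref{lem:mixing}.

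\medskip\noindent
\emph{Step 1: Some element of $\cS$ contracts volume.}
On the base loop, take $K=K_0+k(PCB)^\top$ with $k\geq0$. By Liouville's formula, the determinant of the induced map is
\[
\exp\int_0^{T_0}\Bigl(\operatorname{tr}A-\operatorname{tr}(K_0CB)-k\operatorname{tr}\bigl((PCB)^\top PCB\bigr)\Bigr)dt .
\]
If $CB=0$, this is less than one because $A$ is Hurwitz. Otherwise $PCB\not\equiv0$, since the nonvanishing tangent of a closed curve cannot stay on a fixed line. The determinant is then less than one for large $k$.

\medskip\noindent
\emph{Step 2: Every transverse direction becomes visible.}
Let $\xi_0\notin\R f_0$. We claim that, on some loop of period $T_0$, the solution of \eqref{eq:variational} with $K=K_0$ and $\xi(0)=\xi_0$ satisfies $PC\xi\not\equiv0$. The same holds with the terminal condition $\xi(T_0)=\xi_0$, and the following proof covers both cases.

Suppose that the claim fails. On every loop of period $T_0$, there is then a smooth scalar function $\lambda$ with
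\[
C\xi=\lambda Cf,\qquad\dot\xi=A\xi-\lambda B\dot\alpha .
\]
Let $r\geq1$ be minimal with $E:=CA^{r-1}B\neq0$. Successive differentiation gives
\begin{equation}\label{eq:leibniz}
CA^j\xi=\sum_{i=0}^j\binom ji\lambda^{(i)}CA^{j-i}f,\qquad0\leq j\leq r .
\end{equation}
Here an input term first occurs for $j=r$, where $-\lambda E\dot\alpha$ appears on both sides and cancels. Since $Cf\neq0$, these identities express $\lambda,\dots,\lambda^{(r)}$ as continuous functions of $(\xi,f)$ that do not depend on the loop. One further differentiation gives
\[
r\dot\lambda E\dot\alpha=\sum_{i=0}^{r+1}\binom{r+1}i\lambda^{(i)}CA^{r+1-i}f-CA^{r+1}\xi .
\]
Multiplication by $P$ removes the term with $i=r+1$. Hence
\begin{equation}\label{eq:constraint}
\dot\lambda\,PE\dot\alpha=\Gamma(\xi,f)
\end{equation}
for a function $\Gamma$ that is continuous on $\{Cf\neq0\}$ and does not depend on the loop.

Choose $b\in\R^m$ with $Eb\neq0$. As in Step 1, the base loop has $PEb\neq0$ on an open subinterval of $(0,T_0)$. If $\lambda$ were constant there, then $\xi-\lambda f$ would be a free motion with zero output. Observability would give $\xi=\lambda f$ there, and hence at all times, contrary to $\xi_0\notin\R f_0$. So $\dot\lambda PEb\neq0$ at some $t_*\in(0,T_0)$.

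Take a smooth, compactly supported $\chi$ with $\chi'(0)=1$, and add $\delta\chi((t-t_*)/\delta)\,b$ to the input of the base loop. This changes the state by $O(\delta^2)$. Remove the change by steering on a fixed subinterval of $(t_*,T_0)$. For small $\delta>0$, the result is a loop. As $\delta\to0$, the functions $x$, $\alpha$ and $f$ converge uniformly to those of the base loop, and $\dot\alpha$ converges in $L^1$. Therefore $K_0$ converges in $L^1$, and $\xi$ converges uniformly. However, $\dot\alpha(t_*)$ has changed by $b$ for every $\delta$. Passing to the limit in \eqref{eq:constraint} and subtracting \eqref{eq:constraint} for the base loop gives $\dot\lambda PEb=0$ at $t_*$, a contradiction.

\medskip\noindent
\emph{Step 3: A compact subset of $\cS$ connects any two directions.}
Let $\xi_0,\xi_1\in f_0^\perp$ be unit vectors. Concatenate a loop from Step 2 for the initial value $\xi_0$ with one for the terminal value $\xi_1$. With $K=K_0$, solve \eqref{eq:variational} forward from $\xi(0)=\xi_0$ and backward from $\xi(2T_0)=\xi_1$. This gives times $t_1<T_0<t_2$ with $PC\xi\neq0$ at $t_1$ and $t_2$.

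By controllability, a smooth solution of $\dot\xi=A\xi-Bv$ on $[t_1,t_2]$ joins these two states. It satisfies $PC\xi\neq0$ near both ends. Variations of $(\xi,v)$ supported in $(t_1,t_2)$ can change $\xi$ arbitrarily at any interior time, and $\operatorname{rank}PC\geq2$. By Lemma~\ref{lem:avoid} with $k=1$, applied on the remaining compact interval, a small variation achieves $PC\xi\neq0$ on all of $[t_1,t_2]$. The matrix $X=[\,\dot\zeta\ \ C\xi\,]$ then has independent columns there. Put
\[
K=[\,\dot\alpha\ \ v\,](X^\top X)^{-1}X^\top\quad\text{on }[t_1,t_2],\qquad K=K_0\quad\text{elsewhere}.
\]
This gain is compatible, and $KC\xi=v$ on $[t_1,t_2]$. Hence $\Phi_K(2T_0,0)\xi_0=\xi_1$.

For pairs close to $(\xi_0,\xi_1)$, keep the loop and correct $v$ by steering. The condition $PC\xi\neq0$ persists, and the resulting element of $\cS$ depends continuously on the pair. Finitely many compact neighborhoods cover all pairs of unit vectors. Their images form the required compact subset.

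\medskip\noindent
\emph{Step 4: Realization.}
By Lemma~\ref{lem:mixing}, some element of $\cS$ has norm less than one. For the corresponding loop and gain $K_0+LP$, the matrix $\Phi_K(T,0)$ has $n-1$ eigenvalues in the open unit disc. This property is open. It persists when $L$ is replaced by an $L^1$-close, smooth, $T$-periodic function. It also persists when the trajectory is changed slightly in $C^1$ and $K_0$ and $P$ are recomputed. By Lemma~\ref{lem:position}, we may therefore assume that $K$ is smooth and that $\zeta$ embeds $\R/T\mathbb Z$ in $\R^p$.

Apply Lemma~\ref{lem:realize} with $\cO=\{w>0\}$. For the resulting $\tilde a$, the trajectory is a periodic solution with variational equation \eqref{eq:variational}, so it is a stable limit cycle. The function $w(\zeta,\tilde a(\zeta))/|\zeta|^2$ is continuous and positive on the compact support of $\tilde a$. Elsewhere it is at least $\lambda_{\min}(\Pi_{\zeta\zeta})$. Thus $\tilde a$ has a quadratic offset.
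\end{proof}

\section{Example: Two outputs do not suffice}\label{sec:example}

For one output, the failure of Thm.~\ref{thm:main} is classical. The oscillator $\ddot y+d\dot y+y+\tilde a(y)=0$ with $d>0$ and $|\tilde a(y)|\leq|y|/2$ is globally asymptotically stable by an energy argument. For small $d$, the time-varying term $\frac14\cos(2t)\,y$ causes parametric resonance. The energy argument relies on a potential of $\tilde a$, which is not available for general nonlinearities of two variables. Nevertheless, time invariance can still help.

Write $u=-\alpha$ and $x=(q,z)\in\R^2\times\R^2$, and consider the single-input plant
\begin{equation}\label{eq:plant}
\dot q=(J-\varepsilon I)q+\varepsilon e_2u,\qquad\varepsilon\dot z=Fz+e_2u,\qquad\zeta=q+\varepsilon Hz,
\end{equation}
\[
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad F=\begin{bmatrix}0&1\\-2&-2\end{bmatrix},\qquad H=\begin{bmatrix}0&1\\-20&0\end{bmatrix}.
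\]
For $0<\varepsilon<1$, the two blocks are minimal and have the disjoint spectra $\{-\varepsilon\pm\mathrm i\}$ and $\{(-1\pm\mathrm i)/\varepsilon\}$. So the plant is minimal, $A$ is Hurwitz, and $\pe=2$.

\begin{theorem}[Sharpness]\label{thm:two}
For each sufficiently small $\varepsilon>0$, there is $\gamma>0$ such that \eqref{eq:plant} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item There are $c,\mu>0$ such that $|x(t)|\leq ce^{-\mu t}|x(0)|$, $t\ge0$, holds for all solutions and all continuous time-invariant $\tilde a\colon\R^2\to\R$ with $|\tilde a(\zeta)|\leq\gamma|\zeta|$.
\item Some smooth gain with $\sup_t\|K(t)\|<\gamma$ produces an unbounded solution.
\end{enumerate}
In particular, statement (i) of Thm.~\ref{thm:main} holds for the sector $|\alpha|\le\gamma|\zeta|$, whereas (iii) and (iv) fail.
\end{theorem}

We will show that every worst-case input has a jump. The jump excites the fast mode, which makes the output curve cross itself in a direction that no continuous time-invariant feedback can produce.

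\begin{proof}
In Steps 1, 3 and 4, constants and error terms are uniform as $\varepsilon\to0$.

\medskip\noindent
\emph{Step 1: The critical sector.}
Let $\gamma_*$ be the supremum of those $\gamma$ for which the transition matrices of the sector $|u|\leq\gamma|\zeta|$ are bounded. On $\operatorname{Re}s\geq0$, the transfer function is
\[
G(s)=\varepsilon\bigl((s+\varepsilon)I-J\bigr)^{-1}e_2+O(\varepsilon).
\]
Thus $\|G\|_{H_\infty}\leq1+O(\varepsilon)$, and the small-gain theorem gives $\gamma_*\geq\frac12$. Moreover, $e_2^\top G(\mathrm i+\varepsilon\nu)\to1/(2\nu+2)$ locally uniformly on $\operatorname{Re}\nu>0$. By Hurwitz's theorem, the feedback $u=3\zeta_2$ creates an eigenvalue $\mathrm i+\varepsilon(\frac12+o(1))$. Hence $\gamma_*\leq3$.

The transition matrices are bounded at $\gamma_*$ itself. Otherwise, by Lemma~\ref{lem:growth}, they would be unbounded for a smaller $\gamma$. Let $N$ be a norm that is nonincreasing along trajectories with $|u|\leq\gamma_*|\zeta|$. Free motion gives $N(e^{Jt}q,0)\leq e^{\varepsilon t}N(q,0)$ for $t\geq0$. After scaling $N$, we have
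\begin{equation}\label{eq:Nbounds}
|q|\leq N(q,0)\leq e^{2\pi\varepsilon}|q|,\qquad N(0,z)\leq c|z| .
\end{equation}
To see the last bound, start at $(e_1,0)$. Every input with $|u|\leq\frac14$ on $[0,\varepsilon]$ respects the sector and gives $|q(\varepsilon)|\leq2$. The resulting values $z(\varepsilon)$ cover a ball around zero that is independent of $\varepsilon$. They satisfy $N(0,z(\varepsilon))\leq N(x(\varepsilon))+N(q(\varepsilon),0)\leq3e^{2\pi\varepsilon}$.

An \emph{extremal} is a trajectory on $\R$ with $|u|\leq\gamma_*|\zeta|$ and $N(x(t))\equiv1$.

\medskip\noindent
\emph{Step 2: Forbidden crossings.}
Let $g(x,v)=C(Ax+Bv)$ be the output velocity under the input value $v$, and put $\vartheta=-g_1/g_2$. A trajectory with $|u|\leq4|\zeta|$ has a \emph{forbidden crossing} if there are compact time intervals $I_1,I_2$ and numbers $s_-<s_+$ with the following properties.
\begin{enumerate}[label=(C\arabic*)]
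\item On $I_1\cup I_2$, we have $|\zeta|<\frac54$ and $g_2(x(t),v)<0$ for all $|v|\leq5$. Consequently, the arc $\zeta(I_i)$ is a graph $\zeta_1=\varphi_i(s)$ over $s=-\zeta_2$.
\item We have $\vartheta(x(t_2),v)>\vartheta(x(t_1),v)$ for all $t_1\in I_1$, $t_2\in I_2$ and $|v|\leq5$.
\item The interval $[s_-,s_+]$ lies in the interior of the domains of both $\varphi_i$. The difference $\varphi_2-\varphi_1$ is positive at $s_-$ and negative at $s_+$.
\end{enumerate}
These properties persist for all trajectories with $|u|\leq4|\zeta|$ whose states are uniformly close on $I_1\cup I_2$.

A solution with $u=-\tilde a(\zeta)$ and continuous $\tilde a$ has no forbidden crossing. Indeed, the functions $\varphi_i$ are then $C^1$ with slope $\vartheta(x,u)$. At a zero of $\varphi_2-\varphi_1$, the two passages have the same output and hence the same input. By (C2), the derivative of $\varphi_2-\varphi_1$ is positive at each of its zeros. This is incompatible with (C3).

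\medskip\noindent
\emph{Step 3: Every extremal switches.}
Write the input of an extremal as $u=k(t)^\top\zeta$ with $|k|\leq\gamma_*$. For $T>0$, choose a covector of dual norm one that takes the value one at $x(T)$, and propagate it backward by the adjoint equation. Its dual norm stays at most one, and its value at $x(t)$ stays one. A limit along a sequence $T\to\infty$ gives an adjoint solution $\eta$ on $\R$ with
\[
\eta(t)^\top x(t)=1,\qquad\eta(t)^\top y\leq N(y)\quad\text{for all }y\in\R^4 .
\]
The function $s\mapsto\eta(t)^\top x(s)$ is maximal at $s=t$, so $\eta^\top(Ax+Bu)=0$ almost everywhere. Applying constant gains at the state $x(t)$ shows that $\eta^\top(Ax+Bv)\leq0$ for all $|v|\leq\gamma_*|\zeta|$. Write $\eta=(\lambda,\varepsilon^2\psi)$ and $\sigma=\lambda_2+\psi_2$, so that $B^\top\eta=\varepsilon\sigma$. Then
\begin{equation}\label{eq:bang}
u=\gamma_*|\zeta|\operatorname{sgn}\sigma\qquad\text{almost everywhere on }\{\sigma\neq0\},
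\end{equation}
and the adjoint equation reads
\begin{equation}\label{eq:adjoint}
\dot\lambda=(J+\varepsilon I)\lambda-\varepsilon\sigma k,\qquad\dot\psi=-\varepsilon^{-1}F^\top\psi-\sigma H^\top k .
\end{equation}
Since $x$ and $\eta$ are bounded on $\R$,
\begin{equation}\label{eq:conv}
z(t)=\int_0^\infty e^{F\tau}e_2\,u(t-\varepsilon\tau)\,d\tau,\qquad
\psi(t)=\varepsilon\int_0^\infty e^{F^\top\tau}H^\top(\sigma k)(t+\varepsilon\tau)\,d\tau .
\end{equation}

The first formula and $|u|\leq3|q+\varepsilon Hz|$ give $\|z\|_\infty+\|u\|_\infty\leq c\|q\|_\infty$. Free motion of duration $\sqrt\varepsilon$ from $x(t)$, combined with \eqref{eq:Nbounds}, gives
\[
1\geq e^{-\varepsilon^{3/2}}|q(t)|-ce^{-1/\sqrt\varepsilon}\|q\|_\infty .
\]
Hence $\|q\|_\infty\leq1+o(1)$. By \eqref{eq:Nbounds}, also $\|\lambda\|_\infty\leq e^{2\pi\varepsilon}$. The second formula in \eqref{eq:conv} then gives $\|\psi\|_\infty=O(\varepsilon)$. From $1=\lambda^\top q+O(\varepsilon^3)$, we conclude that, uniformly in $t$,
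\[
|q|=1+o(1),\qquad\lambda=q+o(1),\qquad\sigma=q_2+o(1).
\]
As $\dot q=Jq+O(\varepsilon)$, there is a time at which $\sigma=0$ and $q=e_1+o(1)$. Shift this time to $t=0$.

By \eqref{eq:adjoint}, $\dot\sigma=O(1)$, so $|\sigma(t)|\leq c|t|$. Inserting this bound in \eqref{eq:conv} gives $|\psi(t)|\leq c\varepsilon(|t|+\varepsilon)$. Since $\dot\lambda_2=-\lambda_1+O(\varepsilon)$, it follows that
\begin{equation}\label{eq:switch}
\sigma(\varepsilon\tau)/\varepsilon\to-\tau\qquad\text{locally uniformly in }\tau .
\end{equation}

\medskip\noindent
\emph{Step 4: For small $\varepsilon$, every extremal has a forbidden crossing.}
Otherwise, take a sequence $\varepsilon\to0$ of counterexamples, shifted as in Step 3, with $\gamma_*\to\gamma_0\in[\frac12,3]$. By \eqref{eq:bang} and \eqref{eq:switch}, $u(\varepsilon\tau)\to-\gamma_0\operatorname{sgn}\tau$ boundedly almost everywhere. By \eqref{eq:conv}, $z(\varepsilon\tau)$ converges locally uniformly to $\hat z(\tau)$, where $\hat z(\tau)=(\gamma_0/2,\,0)$ for $\tau\leq0$ and
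\[
\hat z(\tau)=\gamma_0\bigl(e^{-\tau}(\cos\tau+\sin\tau)-\tfrac12,\ -2e^{-\tau}\sin\tau\bigr)\qquad\text{for }\tau\geq0 .
\]
Consequently, locally uniformly in $\tau$ and $v$,
\begin{align*}
\bigl(\zeta(\varepsilon\tau)-\zeta(0)\bigr)/\varepsilon&\to Y(\tau):=\bigl(\hat z_2(\tau),\ -\tau-20\hat z_1(\tau)+10\gamma_0\bigr),\\
g(x(\varepsilon\tau),v)&\to\hat g(\tau,v):=\bigl(v-2\hat z_1(\tau)-2\hat z_2(\tau),\ -1-20\hat z_2(\tau)\bigr).
\end{align*}
Put $\tau_2=2\pi$ and $\tau_1=2\pi-20\gamma_0(1-e^{-2\pi})$. Since $\gamma_0\geq\frac12$, we have $\tau_1<0$, and $Y(\tau_1)=Y(\tau_2)=(0,-\tau_1)$. At this double point,
\[
\hat g(\tau_1,v)=(v-\gamma_0,\,-1),\qquad\hat g(\tau_2,v)=(v+\gamma_0-2\gamma_0e^{-2\pi},\,-1).
\]
For a common input value $v$, the second slope therefore exceeds the first by $2\gamma_0(1-e^{-2\pi})>0$. The actual inputs, however, are $\gamma_0$ and $-\gamma_0$, so that
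\[
Y'(\tau_1)=(0,-1),\qquad Y'(\tau_2)=(-2\gamma_0e^{-2\pi},-1).
\]
The two arcs of $Y$ thus cross transversally, and the second has the smaller slope. For a small fixed $\delta>0$ and all sufficiently small $\varepsilon$ in the sequence, (C1)--(C3) hold with $I_i=\varepsilon[\tau_i-\delta,\tau_i+\delta]$. This is a contradiction.

\medskip\noindent
\emph{Step 5: A strictly larger sector.}
Fix $\varepsilon$ as in Step 4, and put $\gamma_j=\gamma_*+j^{-2}$. We claim that, for some $j\geq2$, all solutions for all continuous $\tilde a$ with $|\tilde a(\zeta)|\leq\gamma_j|\zeta|$ satisfy
\begin{equation}\label{eq:contract}
N(x(2j))\leq(1-1/j)\,N(x(0)).
\end{equation}
Suppose not. This class of nonlinearities is invariant under the scalings $\tilde a\mapsto b^{-1}\tilde a(b\,\cdot)$, $b>0$. Hence there are such solutions $x_j$ on $[-j,j]$ with $N(x_j(-j))=1$ and $N(x_j(j))>1-1/j$. Their gains are within $j^{-2}$ of gains in the critical sector. By Gronwall's inequality,
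\[
N(x_j(t))\leq e^{c(t-s)/j^2}N(x_j(s))\qquad\text{for }s\leq t .
\]
Thus $N(x_j)\to1$ uniformly on $[-j,j]$. Along a subsequence, the gains converge weak-$*$, and the states converge locally uniformly to an extremal. By Step 4, the extremal has a forbidden crossing. Then so does $x_j$ for large $j$ in the subsequence, which contradicts Step 2.

Choose $\gamma=\gamma_j$ such that \eqref{eq:contract} holds. Iterating \eqref{eq:contract} and using the Gronwall bound at intermediate times proves (a). Since $\gamma>\gamma_*$, Lemma~\ref{lem:growth} proves (b).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{asm} and with at least three effective outputs, the Lyapunov-based approach with nonquadratic functions is exact for time-invariant nonlinearities in $\cK$-reduced sectors. It yields the admissible sectors and, for these sectors, the robust domain of attraction under a local sector condition. Every inadmissible sector contains a smooth nonlinearity for which a stable limit cycle coexists with the locally stable zero equilibrium. With two outputs, the geometry of planar curves can make the time-invariant margin strictly larger. We have not determined for which two-output plants this happens, or how large the difference can be.

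\appendix
\section{Appendix}

Throughout the appendix, the normalization \eqref{eq:normal} is in force.

\begin{lemma}[Reduction to the minimal part]\label{lem:kalman}
If the transition matrices of the minimal part of $(A,B,C)$ are bounded, then so are those of $(A,B,C)$. If a smooth $\tilde a$ produces a stable limit cycle for the minimal part, then it produces one for \eqref{eq:lure}.
\end{lemma}

\begin{proof}
The subspaces $\cR\cap\cU\subseteq\cR\subseteq\R^n$ are invariant under $A-BKC$ for every $K$. In adapted coordinates $(x_1,x_2,x_3)$, this matrix is block upper triangular. The middle diagonal block is the closed-loop matrix of the minimal part. The other two are Hurwitz and independent of $K$. Hence $x_3$ decays exponentially, and variation of constants bounds first $x_2$ and then $x_1$.

For the second statement, let $x_2$ be the given cycle, put $x_3=0$, and let $x_1$ be the periodic solution of its periodically forced Hurwitz equation. The variational equation has the same triangular form, so all additional multipliers lie in the open unit disc.
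\end{proof}

The next lemma uses the irreducibility argument from the theory of extremal norms \cite{Barabanov,Wirth}.

\begin{lemma}[Growth from every state]\label{lem:growth}
Let $(A,B,C)$ be minimal with unbounded transition matrices. There is $\theta\in(0,1)$ such that, for each $x_0\neq0$, some smooth $\theta\cG$-valued gain on $[0,\infty)$ makes the solution from $x_0$ unbounded.
\end{lemma}

\begin{proof}
The set $W=\{x:\sup_{K,t\ge0}|\Phi_K(t,0)x|<\infty\}$ is a proper subspace. It is invariant under $e^{(A-BKC)t}$, $t\ge0$, and hence under $A-BKC$, for each $K\in\cG$. In particular, $AW\subseteq W$. If some $x\in W$ had $Cx\neq0$, then $W$ would contain $BKCx$ for all small $K$, and thus the range of $B$. This would contradict controllability. So $W\subseteq\ker C$, and observability gives $W=\{0\}$.

Each unit vector is therefore mapped to a vector of length greater than two by some $\Phi_K(T,0)$. By approximation in $L^1$, we may take $K$ smooth, zero near $0$ and $T$, and with values in $\theta\cG$ for some $\theta<1$. By compactness, finitely many such gains serve all unit vectors. Concatenating them proves the claim.
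\end{proof}

The following is a standard form of parametric transversality \cite{Hirsch}.

\begin{lemma}[Avoiding zeros]\label{lem:avoid}
Let $M$ be a compact subset of a smooth $k$-dimensional manifold, possibly with boundary. Let $f$ be a smooth map from this manifold to $\R^p$, and let $\mathcal V$ be a vector space of such maps with $\dim\{g(y):g\in\mathcal V\}>k$ for each $y\in M$. Then there is a finite-dimensional subspace $\mathcal V_0\subseteq\mathcal V$ such that $f+g$ has no zero on $M$ for almost every $g\in\mathcal V_0$.
\end{lemma}

\begin{proof}
By compactness, the dimension condition holds for a finite-dimensional subspace $\mathcal V_0$. Near each point of $M$, we can solve $k+1$ components of $f(y)+g(y)=0$ for $k+1$ coordinates of $g$, as smooth functions of $y$ and of the remaining coordinates. The exceptional $g$ therefore lie in finitely many smooth images of manifolds of dimension $\dim\mathcal V_0-1$.
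\end{proof}

\begin{lemma}[Approximation from the interior]\label{lem:approx}
Let $\pe\geq2$, and consider a sector trajectory on $[0,T]$ with $x(0)\notin\cU$. There are smooth trajectories on $[0,T]$ with the same initial state and with final state arbitrarily close to $x(T)$, such that $w(\zeta,\alpha)>0$ on $(0,T]$ and $\alpha$ vanishes near $0$ and $T$.
\end{lemma}

\begin{proof}
By analyticity, $Ce^{At}x(0)\neq0$ on $(0,2\delta]$ for all small $\delta>0$. Approximate the gain of the trajectory in $L^1$ by a smooth $\theta\cG$-valued gain $K$, $\theta<1$, that vanishes near $T$ and on such an interval $[0,2\delta]$. Steering on $[\delta/2,\delta]$ changes the state at time $2\delta$ by any small $h\in\cR$ and keeps $w>0$ on $(0,2\delta]$. On $[2\delta,T]$, use $\alpha=K(t)\zeta$. The output there is
\[
C\Phi_K(t,2\delta)\bigl(e^{2\delta A}x(0)+h\bigr).
\]
Since $\Phi_K(t,2\delta)\cR=\cR$, Lemma~\ref{lem:avoid} with $k=1$ gives arbitrarily small $h$ for which this output has no zero. Then $w>0$ on $[2\delta,T]$ as well.
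\end{proof}

\begin{lemma}[Closing a trajectory]\label{lem:closing}
Let $(A,B,C)$ be minimal with $\pe\geq2$ and unbounded transition matrices. Then a periodic interior trajectory exists.
\end{lemma}

\begin{proof}
Start at a unit vector and repeat three phases: free motion for one time unit, growth to a length greater than one by Lemma~\ref{lem:growth}, and free motion until the length is one. This gives a sector trajectory and times $t_1<t_2<\cdots$ with $|x(t_k)|=1$ and $\alpha=0$ on $[t_k,t_k+1]$. Let $x_*$ be an accumulation point of the states $x(t_k)$. By observability, $Ce^{At}x_*\neq0$ on some interval $[s_1,s_2]\subset(0,1)$.

By steering, there are open neighborhoods $U_i$ of $e^{As_i}x_*$ such that each point of $U_1$ is joined to each point of $U_2$ by an interior trajectory whose input vanishes near both ends. For suitable $k<l$, our sector trajectory leads from $x(t_k+s_2)\in U_2$ to $x(t_l+s_1)\in U_1$. Its initial output is nonzero, so Lemma~\ref{lem:approx} replaces this piece by an interior trajectory that has the same initial state and ends in $U_1$. Joining its end to its start gives a smooth periodic trajectory.
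\end{proof}

\begin{lemma}[General position]\label{lem:position}
Let $\pe\geq3$, and let $\T$ be a circle or $[0,\infty)$. Consider a smooth trajectory on $\T$ and compact sets $I\subseteq I'\subseteq\T$, with $I\subset(0,\infty)$ in the second case. One can add a smooth trajectory, arbitrarily small in $C^1$ and supported in a prescribed neighborhood of $I$, such that
\[
\dot\zeta(t)\neq0\quad\text{and}\quad\zeta(t)\neq\zeta(s)\qquad\text{for all }t\in I,\ s\in I'\setminus\{t\}.
\]
\end{lemma}

\begin{proof}
Let $t\in I$ and $h\in\cR$. By steering, there is a smooth trajectory supported arbitrarily close to $t$ that has state $h$ and zero input at time $t$. Adding it changes $\zeta(t)$ by $Ch$ and $\dot\zeta(t)$ by $CAh$. Since $A\cR=\cR$, each of these ranges over a space of dimension $\pe$.

Lemma~\ref{lem:avoid} with $k=1$ achieves $\dot\zeta\neq0$ on $I$. There is then $\delta>0$ such that $\zeta(t)\neq\zeta(s)$ for $t\in I$ and $0<\operatorname{dist}(t,s)<\delta$, both for this output and for all $C^1$-close ones. Now apply Lemma~\ref{lem:avoid} with $k=2$ to $\zeta(t)-\zeta(s)$ on $\{(t,s)\in I\times I':\operatorname{dist}(t,s)\geq\delta\}$.
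\end{proof}

\begin{lemma}[Static realization]\label{lem:realize}
Let $\cO\subseteq(\R^p\setminus\{0\})\times\R^m$ be open, and let its fiber over each $\zeta\neq0$ be convex and contain $0$. Let $\T$ be a circle or $[0,\infty)$. Consider a smooth trajectory on $\T$ with proper, injective output, and a smooth $K$ with $K\dot\zeta=\dot\alpha$. Assume that $\dot\zeta\neq0$ and $(\zeta,\alpha)\in\cO$, except possibly at the endpoint of $[0,\infty)$, near which $\alpha$ and $K$ are assumed to vanish. Then there is a smooth $\tilde a$ that vanishes near $0$, whose graph over $\R^p\setminus\{0\}$ lies in $\cO$, and that satisfies
\[
\tilde a(\zeta(t))=\alpha(t),\qquad D\tilde a(\zeta(t))=K(t)\qquad\text{for all }t\in\T .
\]
If $\T$ is a circle, $\tilde a$ can be chosen with compact support.
\end{lemma}

\begin{proof}
The map $\zeta$ is a homeomorphism onto a closed set. Each point of this curve, other than an endpoint, therefore has a bounded neighborhood $U$ with a smooth map $\tau\colon U\to\T$ such that $\tau(\zeta(t))=t$ whenever $\zeta(t)\in U$. Define
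\[
a_U(y)=\alpha(\tau(y))+K(\tau(y))\bigl(y-\zeta(\tau(y))\bigr).
\]
On the curve, $a_U$ has the value $\alpha$ and the derivative $K+(\dot\alpha-K\dot\zeta)D\tau=K$. After shrinking $U$, its graph lies in $\cO$, and in particular $0\notin U$. On the complement of the curve, and on a small neighborhood of an endpoint, take $a_U=0$.

Combine these maps by a locally finite smooth partition of unity. The values and derivatives on the curve are preserved, and convexity of the fibers keeps the graph in $\cO$. Near $0$, only zero maps contribute. For a circle, finitely many bounded sets $U$ cover the curve, which gives compact support.
\end{proof}

The use of products $gsg$ to bring singular values together follows Bochi and Morris \cite{BM}; see also \cite{BV}.

\begin{lemma}[From volume contraction to contraction]\label{lem:mixing}
Let $d\geq2$, and let $\cS\subseteq\mathrm{GL}(d,\R)$ be a semigroup that contains an element with $|\det|<1$. Suppose that $\cS$ has a compact subset $\cS_0$ such that any line through the origin is mapped onto any such line by some element of $\cS_0$. Then $\cS$ contains an element of spectral norm less than one.
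\end{lemma}

\begin{proof}
For $g$ with singular values $\sigma_1\geq\dots\geq\sigma_d$, put
\[
\Psi(g)=\sum_{j=1}^{d-1}\Bigl(\log\|{\wedge^j}g\|-\frac jd\log|\det g|\Bigr)=\frac12\sum_{i<j}\log\frac{\sigma_i}{\sigma_j}\leq d^2\log\frac{\sigma_1}{\sigma_d}.
\]
Here $\wedge^jg$ is the matrix of $j\times j$ minors, whose norm is $\sigma_1\cdots\sigma_j$. Each term of the first sum is nonnegative.

Let $g=U\Sigma W^\top$ be a singular value decomposition. Choose $s\in\cS_0$ that maps the first column of $U$ to a multiple of the last column of $W$. The first column of $Q=W^\top sU$ is then a multiple of $e_d$, so the leading $j\times j$ minor of $Q$ vanishes for each $j<d$. All minors of $Q$ are bounded in terms of $\cS_0$. Since $gsg=U\Sigma Q\Sigma W^\top$, it follows that
\[
\|{\wedge^j}(gsg)\|\leq c\,(\sigma_1\cdots\sigma_j)^2\,\frac{\sigma_{j+1}}{\sigma_j},\qquad1\leq j<d .
\]
Take logarithms and sum over $j$. With $\Lambda=-\log|\det|$ and a constant $c_0$ that depends only on $\cS_0$, we obtain
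\[
\Psi(gsg)\leq2\Psi(g)-\log\frac{\sigma_1}{\sigma_d}+c_0\leq(2-d^{-2})\Psi(g)+c_0,\qquad\Lambda(gsg)\geq2\Lambda(g)-c_0 .
\]
Choose a power $g_0$ of the given element with $\Lambda(g_0)>c_0$, and define $g_{k+1}=g_ks_kg_k$ by this rule. Then $\Psi(g_k)=o(2^k)$, whereas $\Lambda(g_k)\geq2^k(\Lambda(g_0)-c_0)$. Hence
\[
\log\|g_k\|\leq\Psi(g_k)-\Lambda(g_k)/d\to-\infty .\qedhere
\]
\end{proof}

\end{document}
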